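# The Poisson-Gaussian Mixture Process Is Identifiable: Recovering the Latent Intensity and the Non-Gaussian Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Poisson-Gaussian Mixture Process (POGAMP) assigns a distribution $f$ to a field at the points of a hidden Poisson process with intensity $\lambda$, and completes the field by Gaussian conditioning. Both $\lambda$ and $f$ regulate the departure from normality, so a change in one might be offset exactly by a change in the other. This paper shows that, for Matérn-type base processes, this cannot happen when $f$ differs from the base at small scales. The law of the field then determines the whole intensity function and, if $f$ is closed under marginalization, the whole of $f$. The result covers the Student-t, skew-normal, skew-t and usual Gaussian copula specifications. In two or more dimensions the law also determines all parameters of a Matérn base. The proof rests on an explicit inversion formula, which leads to an estimator of $\lambda$ from replicated fields that converges at a polynomial rate without knowledge of $f$.

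## 1 Introduction

Geostatistical data are often skewed or heavy-tailed, and most models for such data add latent components to a Gaussian process (GP). The parameters of those components can be interpreted only if different values give different laws for the observable field.

Gonçalves, Prates and Aguilar (2022), henceforth GPA, proposed the POGAMP, whose latent component is a Poisson process $N$. The field follows a chosen distribution $f$ on $N$ and a conditioned base GP elsewhere. In their Section 2.3, GPA observe that heavier tails can be obtained either by lowering the degrees of freedom of $f$ or by raising the intensity $\lambda$, and they address the resulting near-confounding with penalizing priors. They do not determine whether two specifications can give exactly the same field. We ask the nonparametric form of this question: *does the law of the field determine the function $\lambda$, the family $f$ and the base GP?*

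Work on identifiability in geostatistics has mostly concerned what one realization reveals. Zhang (2004) showed that the variance and range of a Matérn GP cannot be separated in this way when $d\le3$. Genton and Zhang (2012) exhibited similar failures for skewness and tail parameters. Almost sure path properties cannot answer our question, because all POGAMPs with a common base have equivalent laws.

The theory of mixtures does not answer it either. Allman et al. (2009) treat finitely many latent classes. Infinite location-scale mixtures of normals may fail to be identifiable, through cancellations studied by Nguyen and Nguyen (2026). Gassiat et al. (2022) separate a signal from unknown noise when the two are independent, whereas a POGAMP is a GP plus a random spline that depends on that GP. The closest structure is that of Chakraborty and Nguyen (2026), who identify finite mixtures of noisy measures on low-dimensional affine spaces. The POGAMP mixes a continuum of such spaces, of unbounded dimension, and its noise changes with the space.

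We prove four main results: (1) $\lambda$ is identifiable for every $f$ that satisfies the standing assumption of GPA, and for their four classes of examples; (2) if $f$ is closed under marginalization, then $f$ and the base mean are identifiable too; (3) for $d\ge2$, no choice of $\lambda$ and $f$ with a moment of positive order can imitate a change in a Matérn parameter; (4) $\lambda$ can be estimated at a polynomial rate from replicates. To our knowledge, no identifiability theorem was previously available for this model, even in a parametric case.

The argument constructs a bounded statistic whose conditional mean is exactly zero unless $N$ visits each of several tiny balls. Its expectation isolates a rare event on which the hidden points have known positions. The probability of that event reveals $\lambda$, and the values of the field on it reveal $f$.

Several ingredients are classical. The transform $\Psi$ below is the $S$-transform of white noise analysis at an imaginary argument (Hida et al., 1993). Contrasts are the generalized increments of Matheron (1973), and the local scale is modeled on tangent fields (Falconer, 2002). Lemma 2(b) is a standard local nondeterminism bound (Pitt, 1978), and Lemma 3 is a version, for several clusters, of the flat limit of kernel interpolation (Song et al., 2012).

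Section 2 states the identifiability results and the inversion formula. Section 3 treats estimation and Section 4 lists what remains open. The proofs are in the appendices.

## 2 Identifiability of the POGAMP

### 2.1 The model and the classes of $f$ distributions

Let $S\subset\mathbb R^d$ be compact and equal to the closure of its interior, with a boundary of measure zero. The base GP has a continuous mean $\mu$ and covariance $K(x-y)=\int e^{i\omega\cdot(x-y)}h(\omega)\,d\omega$. We assume that, for some $\nu,A,C>0$,

$$
C^{-1}\le(1+|\omega|)^{2\nu+d}h(\omega)\le C,\qquad \lim_{|\omega|\to\infty}|\omega|^{2\nu+d}h(\omega)=A. \tag{K}
$$

Here $\nu$ denotes smoothness, not degrees of freedom. Condition (K) holds for the Matérn family $h=A(\kappa^2+|\omega|^2)^{-\nu-d/2}$ and for power exponential covariances with exponent below 2.

The intensity $\lambda$ is measurable, bounded and positive. The family $f$ assigns a density $f_x$, with characteristic function $\hat f_x$, to each finite set $x\subset S$. Unless stated otherwise, we assume:

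**(F)** For each $n$, the map $x\mapsto f_x$ is weakly continuous on $n$-tuples of distinct points, and its range is tight.

**Definition 1. The POGAMP (GPA).** Let $N$ be a Poisson process on $S$ with intensity $\lambda$. Given $N$, the vector $Y_N$ has density $f_N$. Given $(N,Y_N)$, the field $Y$ is the base GP conditioned on these values.

We call $f$ *projective* if $f_x$ is a marginal of $f_{x'}$ whenever $x\subset x'$. In that case $\xi$ denotes a field with finite-dimensional distributions $f$. No path regularity of $\xi$ is required.

If $f$ is the family of the base GP, then $Y$ is that GP for every $\lambda$. So $f$ must differ from the base in some way, and the next two definitions describe differences at small scales.

**Definition 2. Nugget.** The family $f$ has a nugget if, for each $n$, $\sup_{|x|=n}|\hat f_x(c)|\to0$ as $|c|\to\infty$.

This says that the values do not become degenerate when locations merge.

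For the second definition, let $\epsilon_x$ be the unit mass at $x$. For a finitely supported signed measure $c=\sum c_x\epsilon_x$, write

$$c(y)=\sum c_xy(x),\qquad |c|_\infty=\max|c_x|,\qquad \|c\|^2=\sum c_xc_{x'}K(x-x')=\int|\hat c|^2h .$$

A *contrast* is such a measure $\gamma$ that annihilates all polynomials of degree at most $\lfloor\nu\rfloor$. Equivalently,

$$a(\gamma):=A\int|\hat\gamma(\omega)|^2|\omega|^{-2\nu-d}\,d\omega<\infty .$$

Measures and functions are shrunk around a point $s$ by

$$\gamma^{s,\delta}=\delta^{-\nu}\sum_z\gamma_z\,\epsilon_{s+\delta z},\qquad w^{s,\delta}(x)=\delta^{\nu}w\big((x-s)/\delta\big).$$

Fix distinct interior points $s_1,\dots,s_r$, a vector $\theta\in\mathbb R^r$, a finite set $F\subset S\setminus\{s_1,\dots,s_r\}$, and contrasts $\gamma_j$ on finite sets $Z_j$, not all zero. A *probe* is a family of measures $c_\delta$ on $F\cup\bigcup_j(s_j+\delta Z_j)$ such that

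$$\Big\|c_\delta-\sum_j\theta_j\epsilon_{s_j}-\sum_j\gamma_j^{s_j,\delta}\Big\|\to0\quad\text{as }\delta\to0 .$$

**Definition 3. Local scale.** A projective $f$ has local scale $\rho$ if there is a $[0,\infty]$-valued field $\rho$, defined jointly with $\xi$, such that for every probe

$$E\,e^{ic_\delta(\xi-\mu)}\to E\exp\Big\{i\sum_j\theta_j(\xi-\mu)(s_j)-\frac12\sum_j\rho(s_j)^2a(\gamma_j)\Big\},$$

with $\infty\cdot0=0$.

Thus the small increments of $\xi$ near $s$ look like $\rho(s)$ times those of the base, and the base itself has $\rho\equiv1$. We call $f$ **locally distinct** from the base if it has a nugget, or if it has a local scale with $P(\rho(s)=1)=0$ at every interior $s$.

**Proposition 1. Locally distinct families.**

(i) *A projective family with a nugget has local scale $\rho\equiv\infty$.*

(ii) *Suppose, as GPA do, that for each $n$ the densities $f_x(y)$, with support $\mathcal X^n$, are continuous on $S^n\times\mathcal X^n$ and uniformly integrable. Then $f$ satisfies (F) and has a nugget.*

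(iii) *The Student-t, skew-t and (non-normal) skew-normal families of GPA are projective and satisfy (F). They obey $|\hat f_x(c)|\le C|c|_\infty^{-1/2}$ for all finite $x$, and so have a nugget.*

(iv) *Let $\mu$ be constant and $\xi=\varphi(W)$, where $\varphi$ is smooth, $\varphi'>0$, and $W$ is a centered GP satisfying (K) with constants $\nu_W,A_W$. Then $f$ satisfies (F) and has local scale*

$$\rho(s)=\begin{cases}\infty,&\nu_W<\nu,\\ (A_W/A)^{1/2}\,\varphi'(W(s)),&\nu_W=\nu,\\ 0,&\nu_W>\nu.\end{cases}$$

*In particular, $f$ is locally distinct if $\varphi$ is analytic and not affine.*

Part (iv) covers Gaussian copulas with Student-t, skew-normal, skew-t or gamma marginals, even when the moments and the correlation parameters are matched to the base. Appendix B proves the proposition.

### 2.2 Main results

Primes refer to a second POGAMP on $S$.

**Theorem 1. Identifiability of $\lambda$, $f$ and $\mu$.** *Let two POGAMPs have the same base covariance, and let $f$ and $f'$ be locally distinct from their respective bases. If $Y\overset d=Y'$, then $\lambda=\lambda'$ almost everywhere. If $f$ and $f'$ are also projective, then $f=f'$ and $\mu=\mu'$.*

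No moments are needed for Theorem 1. To identify the covariance we use one mild condition:

**(M)** $E\max_{x\in N}|Y(x)|^{\beta}<\infty$ for some $\beta>0$.

For projective $f$, it suffices that $\sup_xE|\xi(x)|^\beta<\infty$.

**Theorem 2. Identifiability of the Matérn parameters.** *Let two POGAMPs have Matérn bases and satisfy (M). If $Y\overset d=Y'$, then $\nu=\nu'$ and $A=A'$. If $d\ge2$, then also $\kappa=\kappa'$.*

The content of Theorem 2 is the statement about $\kappa$. For $d\le3$, Matérn GPs that differ only in $\kappa$ are equivalent (Zhang, 2004), so absolute continuity does not prevent the POGAMP from turning one into the other.

Proposition 1 and the two theorems settle the trade-off described by GPA.

**Corollary 1.** *Let $d\ge2$ and let the base be Matérn with constant mean. Let $f$ belong to one of the families in Proposition 1(iii), or be a finite-variance copula family as in (iv) with $\varphi$ analytic and not affine. On the union of these classes, the map*

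$$(\mu,A,\kappa,\nu,\lambda,f)\longmapsto\text{law of }Y$$

*is injective, where intensities that agree almost everywhere are identified.*

In particular, two Student-t POGAMPs with different degrees of freedom never have the same law, whatever their intensities. Since paths are continuous, they already differ at some finite set of locations.

### 2.3 An inversion formula

Let $H$ be the reproducing kernel Hilbert space of $K$ on $\mathbb R^d$. By (K), it is the Sobolev space of order $\nu+d/2$, with an equivalent norm. Put $Kc=\sum c_xK(\cdot-x)$, so that $\|Kc\|_H=\|c\|$ and $c(u)=\langle Kc,u\rangle_H$.

For finite $R\subset S$ and $u\in H$, let $c_R(u)$ be the measure on $R$ with coefficients $K_R^{-1}u|_R$, where $K_R$ is the covariance matrix on $R$. Then $Kc_R(u)$ is the orthogonal projection of $u$ onto the span of $\{K(\cdot-x):x\in R\}$. Let $\Pi$ be the projection onto the closed span over all $x\in S$. Note that $\Pi u=u$ on $S$.

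Take increasing finite sets $R_n$ with dense union in $S$, and define

$$T(u)=\lim_n c_{R_n}(u)(Y-\mu),\qquad \Psi(u)=e^{\|\Pi u\|_H^2/2}\,E\,e^{iT(u)} .$$

The limit exists almost surely under the base GP, by martingale convergence. It therefore exists under the POGAMP, which is absolutely continuous with respect to the base (GPA, Proposition 1). Given the base, $\Psi$ depends only on the law of $Y$.

For a finite family $(u_l)$ in $H$, write $u_I=\sum_{l\in I}u_l$ and

$$D(g;(u_l))=\sum_I(-1)^{|I|}\,\Psi(g+u_I),$$

where $I$ runs over all subsets of the index set.

**Lemma 1. Exact cancellation.** *Given $(N,Y_N)$, the variable $T(u)$ is normal with mean $c_N(u)(Y-\mu)$ and variance $\|\Pi u\|_H^2-\|c_N(u)\|^2$. Hence $\Psi(u)=E\,\Phi_N(u)$, where*

$$\Phi_N(u)=e^{\|c_N(u)\|^2/2}\,E\big[e^{ic_N(u)(Y-\mu)}\mid N\big],\qquad|\Phi_N(u)|\le e^{\|u\|_H^2/2}.$$

*If each $u_l$ vanishes outside a ball $B_l$, then*

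$$D(g;(u_l))=E\Big[\sum_I(-1)^{|I|}\Phi_N(g+u_I)\,;\ N\text{ meets every }B_l\Big]. \tag{1}$$

*These statements do not require (F).*

We now choose the balls. Let $p=\binom{\lfloor\nu\rfloor+d}{d}$ and $k=p+1$. Fix distinct points $z_1^\circ=0,z_2^\circ,\dots,z_k^\circ$ such that any $p$ of them are unisolvent for polynomials of degree at most $\lfloor\nu\rfloor$. Generic points have this property.

Every configuration $z$ near $z^\circ$ carries a one-dimensional space of contrasts. Let $\gamma(z)$ be a generator with $a(\gamma(z))=1$, chosen continuously in $z$. By unisolvence, none of its coefficients $\gamma_l(z)$ vanishes.

For small $\eta>0$, let $b_\eta$ be a smooth $[0,1]$-valued function that vanishes outside the ball $B(0,\eta)$ and equals 1 on $B(0,\eta-\eta^2)$. Given $s_1,\dots,s_r$, $\theta\in\mathbb R^r$ and $t_1,\dots,t_r>0$, set

$$g=\sum_j\theta_jK(\cdot-s_j),\qquad u_{jl}=\frac{t_j}{\gamma_l(z^\circ)}\,\big(b_\eta(\cdot-z_l^\circ)\big)^{s_j,\delta},\quad j\le r,\ l\le k .$$

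For small $\delta$, the $u_{jl}$ are supported in disjoint balls $B_{jl}\subset S$ of radius $\delta\eta$. Let $V$ be their common volume. Finally, put

$$\Delta(\rho,t)=\sum_{n=0}^k(-1)^n\binom kn e^{-(\rho^2-1)n^2t^2/2},\qquad\Delta(\infty,t)=1 .$$

**Theorem 3. Inversion formula.** *Let $s_1,\dots,s_r$ be distinct interior Lebesgue points of $\lambda$. If $f$ has local scale $\rho$, then*

$$\lim_{\eta\to0}\limsup_{\delta\to0}\left|\frac{D(g;(u_{jl}))}{V^{rk}\,e^{\|g\|_H^2/2}}-E\prod_{j=1}^r\lambda(s_j)^k\,e^{i\theta_j(\xi-\mu)(s_j)}\,\Delta(\rho(s_j),t_j)\right|=0 .$$

*If $f$ has a nugget but is not projective, the formula holds for $\theta=0$, with $\rho\equiv\infty$.*

In the nugget case $\Delta=1$. Taking $\theta=0$ then gives $\lambda$, and varying $\theta$ gives the characteristic functions of a projective $f$.

### 2.4 The role of the assumptions

If the competing family is unrestricted, the intensities compatible with a given law can be described exactly.

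**Proposition 2. The true intensity is the smallest one.** *Let $f$ have a nugget and let $\lambda'$ be a bounded intensity. The following are equivalent:*

(a) *some POGAMP with the same base, intensity $\lambda'$ and an arbitrary measurable family of densities $f'$ has the law of $Y$;*

(b) *$\lambda'\ge\lambda$ almost everywhere.*

Projectivity cannot be dropped from the second part of Theorem 1.

**Proposition 3.** *For every $\lambda$ and every centered base, there are families $f\ne f'$ that give the same law of $Y$, although both satisfy the assumption in Proposition 1(ii) and $f$ is projective.*

Appendix A contains the proofs of the results in Sections 2.2–2.4.

## 3 Estimation from replicates

Let $f_x^0$ be the densities of the base GP and $\Lambda=\int_S\lambda$. By Proposition 1 of GPA, the density of $Y$ with respect to the base is

$$e^{-\Lambda}\sum_{n\ge0}\frac1{n!}\int_{S^n}\frac{f_x}{f_x^0}(y|_x)\prod_{i=1}^n\lambda(x_i)\,dx\ \ge\ e^{-\Lambda}. \tag{2}$$

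All POGAMPs with one base are therefore equivalent, and neither $\lambda$ nor $f$ can be estimated consistently from a single path. With independent replicates $Y_1,\dots,Y_n$, the quantity $D$ can be replaced by a sample mean.

Fix $\eta$ so small that the balls $B(z_l^\circ,\eta)$ are disjoint and $\gamma_l(z)/\gamma_l(z^\circ)\ge1/2$ whenever each $z_l$ lies in its ball. Let $L=\lceil\nu+d/2\rceil$ and $b(x)=(1-|x|^2/\eta^2)_+^L$, which belongs to $H$. Define

$$w_l=\frac{\big(b(\cdot-z_l^\circ)\big)^{s,\delta}}{\gamma_l(z^\circ)},\qquad G_\delta(Y)=\sum_{I\subset\{1,\dots,k\}}(-1)^{|I|}e^{\|\Pi w_I\|_H^2/2}\cos T(w_I),$$

$$\hat\lambda_n(s)=\Big(\frac1{nV^k}\sum_{i=1}^nG_\delta(Y_i)\Big)_+^{1/k}.$$

**Theorem 4. A polynomial rate.** *Let the base be known, and let $\lambda$ be Hölder of order $\alpha\in(0,1]$ near an interior point $s$. Suppose that $|\hat f_x(c)|\le C|c|_\infty^{-\beta}$ for some $\beta>0$ and all finite $x$. Put $\vartheta=\min\{\alpha,\nu\beta,\nu/(2L)\}$ and $\delta=n^{-1/(2\vartheta+2dk)}$. Then*

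$$E|\hat\lambda_n(s)-\lambda(s)|=O\big(n^{-\vartheta/(2\vartheta+2dk)}\big).$$

With $\beta=1/2$, one estimator serves for all the families in Proposition 1(iii), whatever their parameters. The proof is in Appendix A.

## 4 Final remarks

The information used here comes from rare configurations of $N$. Our results therefore do not remove the practical difficulty that GPA report for small samples, but they show that it is not caused by exact confounding.

Three cases remain open: analytic base covariances such as the squared exponential, the parameter $\kappa$ when $d=1$, and projective families that differ from the base but are not locally distinct from it. The exponent in Theorem 4 is not claimed to be optimal.

## Appendix A. Proofs

Throughout, $0<\delta\le1$ and $h_\delta(\omega)=\delta^{-2\nu-d}h(\omega/\delta)$. By (K), $h_\delta\le C|\omega|^{-2\nu-d}$, and $h_\delta\to A|\omega|^{-2\nu-d}$ pointwise as $\delta\to0$.

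**Proof of Lemma 1.** Let $c$ be finitely supported in $S$. By Gaussian conditioning, given $(N,Y_N)$ the variable $c(Y-\mu)$ is normal with mean $c_N(Kc)(Y-\mu)$ and variance $\|c\|^2-\|c_N(Kc)\|^2$. Take $c=c_{R_n}(u)$. Then $Kc\to\Pi u$ in $H$, so $Kc\to u$ on $N$. Passing to the limit gives the conditional law of $T(u)$, and hence $\Psi=E\Phi_N$. The bound follows from $\|c_N(u)\|\le\|u\|_H$.

Finally, $\Phi_N(u)$ depends on $u$ only through $u|_N$. If $N$ misses $B_l$, the terms indexed by $I$ and $I\cup\{l\}$ cancel for each $I\not\ni l$. This proves (1). ∎

**Lemma 2.**

(a) *$\|w^{s,\delta}\|_H\le C\|w\|_H$.*

(b) *If $x$ is at distance at least $\ell\in(0,1]$ from the other atoms of $c$, then $|c_x|\le C\ell^{-\nu}\|c\|$.*

(c) *For a contrast $\gamma$, we have $\|\gamma^{s,\delta}\|^2\le Ca(\gamma)$. As $\delta\to0$, $\|\gamma^{s,\delta}\|^2\to a(\gamma)$ and $\gamma^{s,\delta}(u)\to0$ for every $u\in H$. Contrasts shrunk around different points are asymptotically orthogonal.*

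*Proof.* For (a), a change of variables gives $\|w^{s,\delta}\|_H^2\le C\int|\hat w|^2(\delta+|\omega|)^{2\nu+d}$. For (b), apply $c$ to $w^{x,\ell}$, where $w$ is smooth, supported in the open unit ball, and $w(0)=1$.

For (c), the inner product of $\gamma^{s,\delta}$ and $\tilde\gamma^{\tilde s,\delta}$ is

$$\int\hat\gamma\,\overline{\hat{\tilde\gamma}}\;e^{i\omega\cdot(s-\tilde s)/\delta}\,h_\delta\,d\omega .$$

Dominated convergence and the Riemann–Lebesgue lemma give the claims about norms and orthogonality. For smooth $u$, Taylor's formula gives $\gamma^{s,\delta}(u)=O(\delta^{\lfloor\nu\rfloor+1-\nu})$, and smooth functions are dense in $H$. ∎

In the next two lemmas,

$$N_\delta=F\cup\bigcup_{j=1}^r(s_j+\delta z^j),$$

where $F$ is a fixed finite set avoiding the $s_j$, and $|z_l^j-z_l^\circ|\le\eta$ with $\eta$ small. We call $s_j+\delta z^j$ the $j$-th cluster.

**Lemma 3.** *Let $u_\delta$ be bounded in $H$, vanish on $F$, and take the values $\delta^\nu v^j$ on the $j$-th cluster, where $v^j\in\mathbb R^k$ is fixed. Put $q_j=\gamma(z^j)\cdot v^j$. Then*

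$$\Big\|c_{N_\delta}(u_\delta)-\sum_jq_j\,\gamma(z^j)^{s_j,\delta}\Big\|\to0 .$$

*Proof.* Let $c_\delta=c_{N_\delta}(u_\delta)$ and $J(c)=2c(u_\delta)-\|c\|^2$. For every $c$ on $N_\delta$,

$$J(c_\delta)-J(c)=\|c_\delta-c\|^2 .$$

By Lemma 2(c), the value of $J$ at the proposed approximation tends to $\sum q_j^2$. It remains to prove that $\limsup J(c_\delta)\le\sum q_j^2$.

The norms $\|c_\delta\|$ are bounded. By Lemma 2(b), the coefficients of $c_\delta$ on $F$ are bounded, and its restriction to the $j$-th cluster is $\beta_{j,\delta}^{s_j,\delta}$ for a bounded family of measures $\beta_{j,\delta}$ on $z^j$. Pass to a subsequence along which $\beta_{j,\delta}\to\beta_j$. Then $c_\delta(u_\delta)\to\sum_j\beta_j\cdot v^j$, and

$$\|c_\delta\|^2=\int\Big|\sum_je^{i\omega\cdot s_j/\delta}\hat\beta_j(\omega)+o(1)\Big|^2h_\delta(\omega)\,d\omega,$$

with $o(1)$ uniform in $\omega$. Restrict the integral to $1/R<|\omega|<R$, apply the Riemann–Lebesgue lemma, and let $R\to\infty$. This gives $\liminf\|c_\delta\|^2\ge\sum_ja(\beta_j)$.

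In particular, each $\beta_j$ is a contrast, so $\beta_j=y_j\gamma(z^j)$ for some real $y_j$. Hence $\limsup J(c_\delta)\le\sum(2y_jq_j-y_j^2)\le\sum q_j^2$. ∎

**Lemma 4.** *Let $g=\sum\theta_jK(\cdot-s_j)$. Then $\|c_{N_\delta}(g)-\sum\theta_j\epsilon_{s_j}\|\to0$. Moreover, the measure*

$$c_{N_\delta}(g)-\sum_j\theta_j\epsilon_{s_j+\delta z_1^j}$$

*has coefficients tending to zero on $F$. For small $\delta$, its coefficients on the clusters are bounded by a number $e(\eta)$ that does not depend on $F$ or the $z^j$, and $e(\eta)\to0$ as $\eta\to0$.*

*Proof.* By linearity, take $g=K(\cdot-s_j)$. Let $\pi$ be the measure on $z_1^j,\dots,z_p^j$ for which $\epsilon_0-\pi$ is a contrast. Its coefficients are Lagrange interpolation weights. Since $z_1^\circ=0$, they tend to $(1,0,\dots,0)$ as $\eta\to0$, uniformly in $z^j$.

The Fourier transform of $\epsilon_0-\pi$ therefore tends to zero pointwise. It is bounded by $C\min(1,|\omega|^{\lfloor\nu\rfloor+1})$, so $a(\epsilon_0-\pi)\to0$ uniformly in $z^j$.

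Let $\pi_\delta$ be the image of $\pi$ under $z\mapsto s_j+\delta z$. By Pythagoras and Lemma 2(c),

$$\|c_{N_\delta}(g)-\pi_\delta\|^2+\|c_{N_\delta}(g)-\epsilon_{s_j}\|^2=\|\epsilon_{s_j}-\pi_\delta\|^2\le C\delta^{2\nu}a(\epsilon_0-\pi).$$

This proves the first claim. By Lemma 2(b), the coefficients of $c_{N_\delta}(g)-\pi_\delta$ are $O(\delta^\nu)$ on $F$ and at most $Ca(\epsilon_0-\pi)^{1/2}$ on the clusters. The remaining claims follow. ∎

**Proof of Theorem 3.**

*(a) Reduction to one point in each ball.* Fix $\eta$. By Lemma 2(a), the integrand in (1) is bounded uniformly in $\delta$. The probability that all balls are visited and some ball contains two or more points is $O(V^{rk+1})$. Since the $s_j$ are Lebesgue points, the probability of exactly one point in each ball is

$$(1+o(1))\,V^{rk}\prod_j\lambda(s_j)^k .$$

Conditionally on this event, the law of $N$ is within $o(1)$ in total variation of that of $N_\delta$, where $F$ is Poisson with intensity $\lambda$ and the $z_l^j$ are independent and uniform on $B(z_l^\circ,\eta)$. By the reverse Fatou lemma, we may let $\delta\to0$ with $F$ and the $z^j$ fixed.

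*(b) The norms.* Write $I=(I_1,\dots,I_r)$. For small $\delta$, Lemma 3 applies to $u_I$, with

$$q_j=t_j\sum_{l\in I_j}b_\eta(z_l^j-z_l^\circ)\,\frac{\gamma_l(z^j)}{\gamma_l(z^\circ)} .$$

Lemmas 2(c), 3 and 4 give

$$\|c_{N_\delta}(g+u_I)\|^2\to\|g\|_H^2+\sum_jq_j^2 .$$

Thus $\limsup_\delta|\Phi_{N_\delta}(g+u_I)|$ has a bound that does not depend on $\eta$. We may therefore discard the event, of probability $O(\eta)$, that some $b_\eta(z_l^j-z_l^\circ)$ differs from 1. Outside that event, $q_j\to t_j|I_j|$ uniformly as $\eta\to0$.

*(c) The terms with $I\neq\emptyset$.* For small $\eta$ some $q_j$ is nonzero, so $c_{N_\delta}(g+u_I)$ is a probe with contrasts $q_j\gamma(z^j)$. By Definition 3,

$$e^{-\|g\|_H^2/2}\,\Phi_{N_\delta}(g+u_I)\to E\prod_je^{i\theta_j(\xi-\mu)(s_j)}\,e^{-(\rho(s_j)^2-1)q_j^2/2}.$$

As $\eta\to0$, dominated convergence replaces $q_j$ by $t_j|I_j|$.

*(d) The term with $I=\emptyset$.* By Lemma 4 and the tightness of the one-point marginals, replacing $c_{N_\delta}(g)$ by $\sum\theta_j\epsilon_{s_j+\delta z_1^j}$ changes the characteristic function by an amount that vanishes as $\delta\to0$ and then $\eta\to0$. This holds uniformly in $F$ and the $z^j$ after the first limit. By weak continuity, $e^{-\|g\|_H^2/2}\Phi_{N_\delta}(g)$ tends in the same sense to $E\prod_je^{i\theta_j(\xi-\mu)(s_j)}$.

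Summing over $I$ with signs gives the formula.

Suppose finally that $f$ has a nugget, is not necessarily projective, and $\theta=0$. The term in (d) equals 1. In (c), Lemma 2(b) shows that some coefficient of the probe has exact order $\delta^{-\nu}$, so these terms tend to zero by Definition 2. ∎

**Lemma 5.** *Let $M$ be a finite complex measure on $([0,\infty]\setminus\{1\})^r$. If $\int\prod_j\Delta(\rho_j,t_j)\,dM=0$ for all $t_1,\dots,t_r>0$, then $M=0$.*

*Proof.* It suffices to treat $r=1$ and apply that case to one coordinate at a time. As $t\to0$, $\Delta(\rho,t)$ tends boundedly to the indicator of $\{\rho=\infty\}$. Hence $M(\{\infty\})=0$.

Let $M_n$ be the image of $M$ under $\rho\mapsto n^2(\rho^2-1)$. The measure $\sum_{n=0}^k(-1)^n\binom knM_n$ is supported on $[-k^2,\infty)$ and has zero Laplace transform, so it vanishes.

Restrict this identity to $(0,\infty)$ or to $(-\infty,0)$, which removes $M_0$. Taking Mellin transforms on that half-line gives

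$$\Big(\sum_{n=1}^k(-1)^n\binom kn n^{2iy}\Big)\int|x|^{iy}\,dM_1(x)=0,\qquad y\in\mathbb R .$$

The first factor is entire and not identically zero, so its zeros are isolated. The second is continuous, so it vanishes identically. By Fourier uniqueness in the variable $\log|x|$, $M_1$ vanishes on both half-lines. It has no mass at 0, because $\rho=1$ is excluded. ∎

**Proof of Theorem 1.**

*(a) Removing the means.* By (2), both base GPs are equivalent to the common law of the field. By the Cameron–Martin theorem, $\mu-\mu'$ is the restriction to $S$ of some $m\in H$ with $\Pi m=m$. Hence

$$T'(u)=T(u)+\langle u,m\rangle_H,\qquad\Psi'(u)=e^{i\langle u,m\rangle_H}\,\Psi(u).$$

Take the $s_j$ to be interior Lebesgue points of both intensities. Fix $\eta$, and label the $rk$ bumps by a single index $l$.

We claim that $\Psi(u_l)=1+o(V)$. As in part (a) of the previous proof, it suffices to consider a fixed set $F$ together with one point in $B_l$. As $\delta\to0$, the matrix $K_N$ tends to an invertible matrix and $u_l|_N\to0$. So the coefficients of $c_N(u_l)$ tend to zero, and $\Phi_N(u_l)\to1$ by tightness. This proves the claim, which holds for $\Psi'$ as well. Therefore

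$$\zeta_l:=e^{i\langle u_l,m\rangle_H}=1+o(V).$$

Let $D_J=D(g;(u_l)_{l\in J})$, which is $O(V^{|J|})$ by (1). Möbius inversion gives $\Psi(g+u_I)=\sum_{J\subset I}(-1)^{|J|}D_J$. Substituting this into the definition of $D'$, we get

$$D'=e^{i\langle g,m\rangle_H}\sum_JD_J\prod_{l\in J}\zeta_l\prod_{l\notin J}(1-\zeta_l)=e^{i\langle g,m\rangle_H}D+o(V^{rk}). \tag{3}$$

*(b) The intensity.* Take $r=1$ and $\theta=0$, and set $\rho\equiv\infty$ for a family with a nugget. By (3) and Theorem 3,

$$\lambda(s)^k\,E\Delta(\rho(s),t)=\lambda'(s)^k\,E\Delta(\rho'(s),t),\qquad t>0 .$$

Neither scale has an atom at 1. By Lemma 5, $\lambda(s)^k$ times the law of $\rho(s)$ equals $\lambda'(s)^k$ times the law of $\rho'(s)$. Comparing total masses gives $\lambda(s)=\lambda'(s)$.

*(c) The family $f$.* Now let $f$ and $f'$ be projective. Since $\langle g,m\rangle_H=\sum\theta_j(\mu-\mu')(s_j)$, equation (3) and Theorem 3 give

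$$E\prod_je^{i\theta_j\xi(s_j)}\Delta(\rho(s_j),t_j)=E\prod_je^{i\theta_j\xi'(s_j)}\Delta(\rho'(s_j),t_j).$$

For fixed $\theta$, each side is the integral of $\prod_j\Delta(\rho_j,t_j)$ against a finite complex measure. By Lemma 5 the two measures are equal, and their total masses are the characteristic functions of $f$ and $f'$ at $\theta$. Thus $f$ and $f'$ agree at almost every tuple $(s_1,\dots,s_r)$. By weak continuity they agree at every tuple of distinct points.

*(d) The mean.* The pair $(N,Y_N)$ now has the same law in both models. Put $\sigma_N^2=\|m\|_H^2-\|c_N(m)\|^2$. By Lemma 1, given this pair, $T(m)$ is normal with variance $\sigma_N^2$ in both models. Its conditional mean is $c_N(m)(Y-\mu)$ in the first model. In the second it is

$$c_N(m)(Y-\mu')-\|m\|_H^2=c_N(m)(Y-\mu)-\sigma_N^2 .$$

The two values of $E\arctan T(m)$ are equal, so $\sigma_N=0$ almost surely. The event $N=\emptyset$ has positive probability, and on it $\sigma_N=\|m\|_H$. Hence $m=0$. ∎

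**Proof of Theorem 2.**

*(a) A bound on the effect of $N$.* Let $\ell_N$ be the minimum of 1 and the smallest distance between points of $N$. For $c=c_N(u)$ and $U=\sum_{x\in N}|u(x)|$, Lemma 2(b) gives

$$\|c\|^2=c(u)\le|c|_\infty U\le C\ell_N^{-\nu}\|c\|\,U .$$

Hence $\|c\|$ and $|c|_\infty$ are both at most $C\ell_N^{-2\nu}U$. Put

$$Q=\ell_N^{-2\nu}\Big(1+\sum_{x\in N}|Y(x)-\mu(x)|\Big).$$

We have $P(\ell_N<t)\le Ct^d$, and $|N|$ has all moments. So (M) and Hölder's inequality give $E[|N|Q^\beta]<\infty$ for some $\beta\in(0,1]$, which we take to be the same in both models. For $u$ in a bounded subset of $H$,

$$|\Psi(u)-1|\le C\,E\min(1,QU)\le C\,E\Big[Q^\beta\sum_{x\in N}|u(x)|^\beta\Big].$$

Integrating over translates of $u$ yields

$$\int|\Psi(u(\cdot-s))-1|\,ds\le C\int_{\mathbb R^d}|u|^\beta . \tag{4}$$

*(b) A statistic common to both models.* Assume that $\nu\le\nu'$. Take an even, nonzero $\psi\in C_c^\infty$ whose Fourier transform vanishes at the origin to a sufficiently high order. Put $\psi_\delta(x)=\delta^{-\nu-d}\psi(x/\delta)$ and $u_\delta=K*\psi_\delta$. Let $s$ range over a fixed closed ball in the interior of $S$. For small $\delta$,

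$$T(u_\delta(\cdot-s))=\int\psi_\delta(x-s)(Y-\mu)(x)\,dx$$

almost surely under the base, and hence under the POGAMP. Therefore

$$\Big|E\exp\Big\{i\int\psi_\delta(x-s)Y(x)\,dx\Big\}\Big|=e^{-v_\delta/2}\,|\Psi(u_\delta(\cdot-s))|, \tag{5}$$

where

$$v_\delta=A\int|\hat\psi|^2(\kappa^2\delta^2+|\omega|^2)^{-\nu-d/2}\,d\omega .$$

We have $u_\delta(\delta x)=\delta^\nu\int e^{i\omega\cdot x}\hat\psi\,h_\delta\,d\omega$. The derivatives of $h_\delta$ of order $n$ are bounded by $C_n|\omega|^{-2\nu-d-n}$, uniformly in $\delta$. Fix an integer $n>d/\beta$. If $\hat\psi$ vanishes to high enough order, integration by parts gives

$$|u_\delta(\delta x)|\le C\delta^\nu(1+|x|)^{-n}.$$

The right side of (4) is therefore $O(\delta^{d+\nu\beta})$.

Use the same $\psi_\delta$ in the second model. The same bounds hold, now with

$$v_\delta'=\delta^{2(\nu'-\nu)}A'\int|\hat\psi|^2(\kappa'^2\delta^2+|\omega|^2)^{-\nu'-d/2}\,d\omega .$$

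The left side of (5) is common to both models. Averaging over $s$ gives $v_\delta-v'_\delta=o(\delta^d)$.

Letting $\delta\to0$ forces $\nu=\nu'$ and $A=A'$. A Taylor expansion then gives

$$v_\delta-v_\delta'=A\Big(\nu+\frac d2\Big)(\kappa'^2-\kappa^2)\,\delta^2\int|\hat\psi|^2|\omega|^{-2\nu-d-2}\,d\omega+O(\delta^4).$$

For $d\ge2$, this is $o(\delta^d)$ only if $\kappa=\kappa'$. ∎

**Proof of Proposition 2.** Suppose that $\lambda'\ge\lambda$. Add to $N$ an independent Poisson process of intensity $\lambda'-\lambda$, and call the union $N'$. Given $(N,N',Y_{N'})$, the field is the base GP conditioned on $Y_{N'}$, whatever $N$ is. So $(Y,N')$ is a POGAMP, with $f'$ the conditional density of $Y_{N'}$ given $N'$.

Conversely, let $s$ be an interior Lebesgue point of both intensities, and take the bumps $w_l$ of Section 3. Suppose that $N$ has exactly one point $s+\delta z_l$ in each of their balls. Let $u$ be a linear combination of the $w_l$, with values $\delta^\nu v_l$ at these points, not all zero. Then

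$$|\gamma(z)\cdot v|=|\gamma(z)^{s,\delta}(u)|\le C\|c_N(u)\|,\qquad\|c_N(u)\|^2=c_N(u)(u)\le\delta^\nu|c_N(u)|_\infty\sum_l|v_l| .$$

Consequently,

$$|c_N(u)|_\infty\ge\frac{\delta^{-\nu}\,(\gamma(z)\cdot v)^2}{C\sum_l|v_l|}. \tag{6}$$

Let $t_1,\dots,t_k$ be independent with the symmetric triangular density on $[-\tau,\tau]$. Their characteristic function $\chi$ takes values in $[0,1]$. Let $\bar D$ be the average of $D(0;(t_lw_l))$ over $t$.

In the first model, for each nonempty $I$ we have $\gamma(z)\cdot v\neq0$ for almost every $(z,t)$. By (1), (6), Definition 2 and dominated convergence, $V^{-k}\bar D\to\lambda(s)^k$.

In the second model, write $\Phi'_N(u)=e^{\|\Pi u\|_H^2/2}E[e^{iT(u)}\mid N]$. The averaged integrand in (1) is then

$$E\Big[\prod_l\big(1-\chi(T(w_l))\big)\,\Big|\,N\Big]+O(\tau^2),$$

uniformly in $\delta$, and the product lies in $[0,1]$. Hence $\lambda(s)^k\le(1+O(\tau^2))\lambda'(s)^k$. Let $\tau\to0$. ∎

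**Proof of Proposition 3.** Let $f_x$ be the centered normal density with covariance $K_x+\mathrm{Id}$. Choose nonzero continuous functions $a_1,a_2$ on $S$ with disjoint supports and $\int a_2\lambda=0$. Let $f'=f$ except on pairs, where

$$f'_x(y)=f_x(y)+\tau f_x^0(y)\big[a_1(x_1)a_2(x_2)\sin y_1+a_1(x_2)a_2(x_1)\sin y_2\big].$$

The added term integrates to zero in $y$ and vanishes near $x_1=x_2$. On its support,

$$f_x^0/f_x\le\big(\det(K_x+\mathrm{Id})/\det K_x\big)^{1/2}$$

is bounded. So for small $\tau>0$, $f'_x$ is a jointly continuous density between $f_x/2$ and $2f_x$. The change in (2) is

$$\tau e^{-\Lambda}\int_Sa_1(x)\lambda(x)\sin y(x)\,dx\int_Sa_2(x)\lambda(x)\,dx=0 .\qquad∎$$

**Proof of Theorem 4.** We have $EG_\delta=\operatorname{Re}D(0;(w_l))$, and we use (1). Configurations with an extra point in some ball contribute $O(V^{k+1})$. The term $I=\emptyset$ contributes $V^k(\lambda(s)^k+O(\delta^\alpha))$.

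Let $I\ne\emptyset$, and suppose that each ball contains exactly one point $s+\delta z_l$. Put $b_I=\sum_{l\in I}b(z_l-z_l^\circ)$. For $u=w_I$, the choice of $\eta$ gives $\gamma(z)\cdot v\ge b_I/2$ and $\sum|v_l|\le Cb_I$. By (6),

$$|c_N(w_I)|_\infty\ge\delta^{-\nu}b_I/C .$$

Let $\beta_0=\min\{\beta,1/(2L)\}$. The assumption on $\hat f$ gives $|\Phi_N(w_I)|\le C\delta^{\nu\beta_0}b_I^{-\beta_0}$. Since $b^{-\beta_0}$ is integrable on $B(0,\eta)$, these terms contribute $O(V^k\delta^{\nu\beta_0})$. Thus

$$V^{-k}EG_\delta=\lambda(s)^k+O(\delta^\vartheta).$$

By Lemma 2(a), $G_\delta$ is bounded uniformly in $\delta$. Therefore

$$E|\hat\lambda_n(s)^k-\lambda(s)^k|\le C\big(\delta^\vartheta+n^{-1/2}\delta^{-dk}\big).$$

To finish, use $|x-y|\le|x^k-y^k|/y^{k-1}$ for $x\ge0$ and $y>0$, and insert the value of $\delta$. ∎

## Appendix B. Examples of $f$ distributions

This appendix proves Proposition 1. We first record a consequence of Lemma 2(b): if $c_\delta$ is a probe and $\gamma_j$ has a nonzero coefficient at $z$, then

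$$\text{the coefficient of }c_\delta\text{ at }s_j+\delta z\text{ has exact order }\delta^{-\nu}. \tag{7}$$

**1. Families with a nugget.** By (7) and Definition 2, $Ee^{ic_\delta(\xi-\mu)}\to0$ for every probe. This is Definition 3 with $\rho\equiv\infty$, which proves (i).

**2. The standing assumption of GPA.** Uniform integrability is meant in the sense of Schilling (2005), whom GPA cite. By Vitali's theorem (Theorem 16.6 there), a pointwise convergent and uniformly integrable sequence converges in $L^1$. So $x\mapsto f_x$ is continuous from $S^n$ to $L^1$, and its range is compact. A compact subset of $L^1$ is tight, and the Riemann–Lebesgue lemma holds uniformly on it. This proves (ii).

**3. The Student-t, skew-normal and skew-t families.** These are the finite-dimensional distributions of

$$\xi(x)=\xi_0+Z_{1,x}^{-1/2}\big(\tau_1Z_{2,x}+\tau_2W(x)\big),\qquad\tau_2>0 .$$

Here $W$ is a standardized GP with a continuous, strictly positive definite correlation, and the $Z_{2,x}$ are i.i.d. half-normal. The $Z_{1,x}$ are i.i.d. gamma, except in the skew-normal case, where $Z_1\equiv1$ and $\tau_1\neq0$. The three fields are independent. Projectivity and (F) are immediate.

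The half-normal density and the density of $Z_{1,x}^{-1/2}$ have bounded variation, so their characteristic functions are $O(1/|t|)$. Choose a location $x_*$ with $|c_{x_*}|=|c|_\infty$.

In the skew-normal case, conditioning on everything except $Z_{2,x_*}$ gives $|\hat f_x(c)|\le\min(1,C/|c|_\infty)$. In the other cases, conditioning on everything except $Z_{1,x_*}$ gives

$$|\hat f_x(c)|\le E\min\Big(1,\frac{C}{|c|_\infty\,|\tau_1Z_{2,x_*}+\tau_2W(x_*)|}\Big)\le C|c|_\infty^{-1/2},$$

because $\tau_1Z_{2,x_*}+\tau_2W(x_*)$ has a bounded density. This proves (iii).

**4. Gaussian copulas.** Condition (F) is immediate. Absorb the constant $\mu$ into $\varphi$, and let $c_\delta$ be a probe.

*(a) The case $\nu_W<\nu$.* Take an atom as in (7), with coefficient $c_*$. Given $W$ at the other atoms, its value at this atom is normal, with mean $M_\delta$ and standard deviation $\sigma_\delta$. The $M_\delta$ are tight, and Lemma 2(b) applied to $W$ gives $\delta^{\nu_W}/C\le\sigma_\delta\le C$. Hence $|c_*|\sigma_\delta\to\infty$.

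On the event $|M_\delta|\le R$, an integration by parts using $\varphi'>0$ gives

$$\Big|\int_{-R}^Re^{ic_*\varphi(M_\delta+\sigma_\delta y)}e^{-y^2/2}\,dy\Big|\le\frac{C_R}{|c_*|\sigma_\delta}.$$

Letting $\delta\to0$ and then $R\to\infty$ shows that $Ee^{ic_\delta(\xi)}\to0$. Thus $\rho\equiv\infty$.

*(b) The case $\nu_W\ge\nu$.* The spectral density of $W$ satisfies $h_W\le Ch$. By Kolmogorov's criterion, applied to $W$ and its derivatives, the paths are locally $C^\beta$ for every $\beta<\nu$. Choose a non-integer $\beta<\nu$ with $\beta+\min(\beta,1)>\nu$.

Put $m_\delta=c_\delta-\sum\theta_j\epsilon_{s_j}$. By Lemma 2, its coefficients are $O(\delta^{-\nu})$ and $m_\delta(w)\to0$ for every smooth $w$.

For each path, choose a smooth $W_1$ that equals $W$ on $F$ and, near each $s_j$, equals the Taylor polynomial of $W$ at $s_j$ of degree $\lfloor\beta\rfloor$. Within distance $O(\delta)$ of $s_j$,

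$$\varphi(W)=\varphi(W_1)+\varphi'(W(s_j))(W-W_1)+O\big(\delta^{\beta+\min(\beta,1)}\big).$$

Let $\chi_j\in C_c^\infty$ equal 1 near $s_j$ and vanish near $F$ and the other $s_l$. Applying $m_\delta$ and discarding the smooth terms gives, almost surely,

$$m_\delta(\varphi(W))=\sum_j\varphi'(W(s_j))\,m_\delta(\chi_jW)+o(1).$$

Multiplication by $\chi_j$ is bounded on $H$, and hence on its dual. Therefore $\|\chi_jm_\delta-\gamma_j^{s_j,\delta}\|\to0$. Since $h_W\le Ch$, we may replace $m_\delta(\chi_jW)$ by $\gamma_j^{s_j,\delta}(W)$, with an error that tends to zero in $L^2$.

The covariance function of $W$ belongs to $H$, because $\int h_W^2/h<\infty$. By Lemma 2(c) and its proof, the Gaussian variables $\gamma_j^{s_j,\delta}(W)$ are asymptotically independent of each other and of $(W(s_1),\dots,W(s_r))$. Their variances tend to $(A_W/A)\,a(\gamma_j)$ if $\nu_W=\nu$, and to 0 if $\nu_W>\nu$. This gives Definition 3 with the stated $\rho$.

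Finally, if $\varphi$ is analytic and not affine, every level set of $\varphi'$ is countable. Hence $P(\rho(s)=1)=0$, which completes the proof of (iv). ∎
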